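\documentclass[aps,pre,onecolumn]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\vres}{{v_\mathrm{res}}}
\newcommand{\vthr}{{v_\mathrm{thr}}}
\newcommand{\vmin}{{v_\mathrm{min}}}
\newcommand{\vc}{{v_\mathrm{c}}}
\newcommand{\LFP}{\mathcal{L}}
\newcommand{\LFPadj}{\mathcal{L}^\dagger}
\newcommand{\EqRef}[1]{Eq.~\eqref{#1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Self-adjointness and order below a critical input in populations of non-refractory convex integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The spectral expansion of the population density turns the Fokker-Planck equation of spiking neurons into an equation for the firing rate.
Since the reset breaks detailed balance, its modes need not be real, simple, or a basis.
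We study white-noise driven integrate-and-fire neurons without refractory period, whose smooth drift $F$ is convex between the reset $\vres$ and the threshold $\vthr$.
The potential has a reflecting lower barrier, which can be removed for the leaky neuron.
We prove that for mean inputs $\mu<\mu_*=-[F(\vres)+F(\vthr)]/2$, at every noise level, the Fokker-Planck operator is self-adjoint in an explicit equivalent inner product.
Its eigenvalues are then real and simple, and its eigenfunctions form a Riesz basis.
For the leaky neuron the transition is exact: the spectrum is real if and only if $\mu\le(\vres+\vthr)/2$.
The same level $\mu_*$ governs the response to large time-dependent signals.
Take two populations with equal noise, starting from the same stationary state, whose mean inputs never exceed $\mu_*$.
If one always receives the larger input, it has the larger firing rate at every instant.
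At constant noise, monotone stimuli in this range thus produce no ringing, and the static gain function bounds the firing rate out of equilibrium.
\end{abstract}

\maketitle

\section{INTRODUCTION}

The relaxation of a diffusing particle in a potential well is easy to describe because of detailed balance.
Its Fokker-Planck operator is self-adjoint, and every density is a sum of orthogonal modes which decay without oscillating.
A population of integrate-and-fire (IF) neurons is almost such a system.
Under the diffusion and mean-field approximations \cite{Abbott1993,Brunel1999}, each membrane potential follows $dV=[F(V)+\mu]dt+\sigma dW$.
Here $F$ is the drift of the model, $\mu$ and $\sigma^2>0$ are the mean and the variance of the input, and the unit of time is the membrane time constant.
The density of potentials obeys
\begin{equation}
\partial_t p=-\partial_v S_p\equiv\LFP p\,,\qquad S_p=(F+\mu)\,p-\tfrac12\sigma^2\partial_v p\,.
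\label{eq:FP}
\end{equation}
What sets neurons apart is the spike.
The flux leaving at the threshold $\vthr$, which is the firing rate $\nu$, comes back at the reset potential $\vres<\vthr$:
\begin{equation}
p(\vthr)=0\,,\qquad \nu=S_p(\vthr)=S_p(\vres^+)-S_p(\vres^-)\,.
\label{eq:BC}
\end{equation}
The density is continuous at $\vres$, and no flux escapes through the lower barrier $\vmin\le\vres$.
A current circulates even in the stationary state, and detailed balance is lost.

The density is nevertheless commonly expanded as $p=\sum_n a_n\phi_n$ in the eigenfunctions of $\LFP$, which move with $\mu$ and $\sigma$ \cite{Knight2000,Mattia2002}.
Keeping a few modes gives accurate firing-rate models \cite{Schaffer2013,Augustin2017}.
Vinci and Mattia \cite{Vinci2021} obtained many coefficients of this expansion by matching it with renewal and linear response theory.
In their formulation the eigenvalues $\lambda_n$ are the roots of
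\begin{equation}
\psi(\vthr,s)=\psi(\vres,s)\,,
\label{eq:CE}
\end{equation}
where $\psi$ solves $\LFPadj\psi\equiv(F+\mu)\partial_v\psi+\frac12\sigma^2\partial_v^2\psi=s\psi$ and satisfies the boundary condition at $\vmin$.
They recall that these roots are complex when firing is driven by the drift, and real when it is driven by the noise.

This dichotomy can be worked out for a neuron with constant drift and $\vmin=\vres$ \cite{Mattia2002}.
For the standard leaky IF (LIF) neuron, $F(v)=-v$, it rests on numerical evidence.
The closest rigorous work is by Falorsi, Vinci and Mattia \cite{Falorsi2026}, who prove that the spectrum is discrete and geometrically simple.
They show that the coupling coefficients of the expansion diverge at the exceptional points where two real eigenvalues merge.
For non-refractory LIF neurons they report numerically that such collisions happen at $\mu>(\vres+\vthr)/2$.
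They also point out that completeness of the modes is unproved, the obstacle being the absence of a reduction to a self-adjoint problem.

The question we address is thus the following: is the noise-dominated regime a sharply defined phase, and what replaces detailed balance in it?
Throughout the paper we assume that
\begin{itemize}
\item[(H)] there is no refractory period; $F$ is smooth up to the boundaries and convex on $[\vres,\vthr]$; and either $\vmin$ is finite, or $\vmin=-\infty$ and $F(v)=-v$.
\end{itemize}
This covers the perfect, leaky, quadratic and exponential IF neurons with a finite threshold and a reflecting barrier, and the LIF neuron without barrier.
Let $\vc=(\vres+\vthr)/2$ and $h=(\vthr-\vres)/2$, and define
\begin{equation}
\mu_*=-\frac{F(\vres)+F(\vthr)}{2}\,,\qquad
\bar\mu=-\frac1{2h}\int_\vres^\vthr F(v)\,dv\,.
\label{eq:MuStar}
\end{equation}
Neither level depends on $\sigma$ or $\vmin$.
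By convexity $\mu_*\le\bar\mu$, and for the LIF neuron both are equal to $\vc$.

In Sec.~\ref{sec:Spectrum} we show that for $\mu<\mu_*$ a reduction to a self-adjoint problem does exist (Theorem~\ref{th:SA}).
For $\mu>\bar\mu$, infinitely many eigenvalues are non-real (Theorem~\ref{th:Complex}).
In Sec.~\ref{sec:Order} we find an order among densities which the dynamics preserves exactly when $\mu\le\mu_*$.
It leads to a comparison principle for the firing rates evoked by different time-dependent mean inputs in this range, at equal noise (Theorem~\ref{th:Comparison}).

\section{Symmetrizing the Fokker-Planck operator}
\label{sec:Spectrum}

In this Section $\mu$ and $\sigma$ are fixed. Set
\begin{displaymath}
\beta(v)=\frac{F(v)+\mu}{\sigma^2}\,,\qquad
w(v)=e^{2\int_\vc^v\beta}\,,\qquad
\Omega=\int_\vres^\vthr\beta\,dv=\frac{2h(\mu-\bar\mu)}{\sigma^2}\,,
\end{displaymath}
so that $\LFPadj f=\frac{\sigma^2}{2w}(wf')'$.
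We let $\LFPadj$ act on the Hilbert space $\mathcal H$ with inner product $(f,g)=\int_\vmin^\vthr f\bar g\,w\,dv$.
Its domain consists of the $f\in\mathcal H$ with $f$ and $f'$ locally absolutely continuous, $\LFPadj f\in\mathcal H$, $f(\vthr)=f(\vres)$, and $wf'=0$ at $\vmin$.
The operator $\LFP$ with the conditions \eqref{eq:BC} is its transpose under the pairing $\langle f|p\rangle=\int fp\,dv$.
It acts on densities with finite norm $\|p\|^2=\int|p|^2w^{-1}dv$.

For $s>0$ an integration by parts gives
$\frac{\sigma^2}{2}w\psi\psi'=\int_\vmin^v w\,(s\psi^2+\frac{\sigma^2}{2}\psi'^2)>0$.
Hence $\psi^2$ is strictly increasing and \EqRef{eq:CE} fails.
We can therefore solve $(s-\LFPadj)f=g$ uniquely, by first imposing $f(\vthr)=0$ and then adding a multiple of $\psi(\cdot,s)$.
The first step is a Sturm-Liouville problem with compact resolvent (a harmonic oscillator on a half-line if $\vmin=-\infty$), and the second has rank one.
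Thus $(s-\LFPadj)^{-1}$ exists and is compact, and for every $\mu$ the spectrum consists of the roots of \EqRef{eq:CE}.

\subsection{Fluxes of the doubly absorbed modes}

Consider an auxiliary neuron which is absorbed at $\vres$ as well as at $\vthr$.
Its backward operator $\LFP_0$ is given by the same differential expression, now with Dirichlet conditions at $\vthr$ and on both sides of $\vres$.
It is self-adjoint in $\mathcal H$, and it splits into a part below $\vres$ (absent if $\vmin=\vres$) and a part above.
Let $u_k$, $k\ge1$, be the real orthonormal eigenfunctions of the upper part, with eigenvalues $s_k<0$.
Each mode leaks through both ends of $[\vres,\vthr]$, and the ratio of the two fluxes is
\begin{equation}
\chi_k=\frac{(wu_k')(\vthr)}{(wu_k')(\vres)}\,.
\label{eq:Chi}
\end{equation}

The fast modes are easy to handle.
If $\LFPadj u=su$, the function $\tilde u=\sqrt w\,u$ satisfies
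\begin{equation}
\tilde u''=(\zeta^2+U)\,\tilde u\,,\qquad \zeta^2=2s/\sigma^2\,,\qquad U=\beta'+\beta^2\,.
\label{eq:Liouville}
\end{equation}
For $\zeta=i\omega$, the logarithmic derivative of $\tilde u'^2+\omega^2\tilde u^2$ is bounded by $|U|/\omega$.
Since $wu_k'=\sqrt w\,\tilde u_k'$ at both ends, $|\chi_k|\to e^{\Omega}$ as $k\to\infty$.

The crucial fact is a bound valid for every mode, which we prove in Appendix~\ref{sec:AppendixA}.

\begin{lemma}
\label{le:Flux}
Assume (H) and $\mu<\mu_*$. Then
\begin{equation}
|\chi_k|<1\qquad\text{for all }k\ge1\,.
\label{eq:Flux}
\end{equation}
\end{lemma}

As $\mu<\mu_*$ implies $\Omega<0$, we also have $\chi\equiv\sup_k|\chi_k|<1$.

\subsection{An inner product adapted to the reset}

Let $\mu<\mu_*$.
Define the operator $\Theta$ as the identity on functions supported below $\vres$, and by $\Theta u_k=(1-\chi_k)u_k$ above.
It commutes with $\LFP_0$, and $1-\chi\le\Theta\le1+\chi$.
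Therefore
\begin{equation}
(f,g)_*\equiv(\Theta^{-1}f,g)=\int_\vmin^\vres f\bar g\,w\,dv+\sum_{k\ge1}\frac{(f,u_k)(u_k,g)}{1-\chi_k}
\label{eq:Metric}
\end{equation}
is an inner product equivalent to $(\cdot,\cdot)$, in which $\LFP_0$ is still self-adjoint and nonpositive.

Take $f$ in the domain of $\LFPadj$.
Constants belong to $\mathcal H$, so $f_0=f-f(\vres)$ lies in the domain of $\LFP_0$, and $\LFPadj f=\LFP_0f_0$.
Integrating the equation for $u_k$ gives
\begin{displaymath}
s_k(u_k,1)=\frac{\sigma^2}{2}\Big[wu_k'\Big]_\vres^\vthr=-\frac{\sigma^2}{2}(1-\chi_k)\,(wu_k')(\vres)\,.
\end{displaymath}
The factor $1-\chi_k$ cancels the denominator in \EqRef{eq:Metric}, and
\begin{equation}
(\LFPadj f,1)_*=\frac{\sigma^2}{2}\,w(\vres)\Big[f'(\vres)-\sum_k(f_0,u_k)\,u_k'(\vres)\Big]=0\,.
\label{eq:Cancel}
\end{equation}
The first term in the bracket comes from the integral below $\vres$; if $\vmin=\vres$, both that integral and $f'(\vres)$ are zero.
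The last equality holds because the expansion of $f_0$ converges in the graph norm of $\LFP_0$, and hence in $C^1[\vres,\vthr]$.

For a second function $g=g_0+g(\vres)$ in the domain, \EqRef{eq:Cancel} gives
\begin{displaymath}
(\LFPadj f,g)_*=(\LFP_0f_0,g_0)_*=(f_0,\LFP_0g_0)_*=(f,\LFPadj g)_*\,.
\end{displaymath}
So $\LFPadj$ is symmetric and nonpositive for $(\cdot,\cdot)_*$.
It is self-adjoint because $s-\LFPadj$ is onto for $s>0$.
Its resolvent is compact, so it has a $(\cdot,\cdot)_*$-orthonormal basis of real eigenfunctions $\psi_n$.
Each eigenvalue is simple, since the condition at $\vmin$ determines an eigenfunction up to a factor.

The densities $\phi_n=w\,\Theta^{-1}\psi_n$ satisfy $\langle f|\phi_n\rangle=(f,\psi_n)_*$ for every $f$.
They are thus the eigenfunctions of $\LFP$, with $\langle\psi_m|\phi_n\rangle=\delta_{mn}$.
Given a density $p$, the numbers $a_n=\langle\psi_n|p\rangle$ are the coordinates of $\Theta(p/w)$ in the basis $\{\psi_n\}$.
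Expanding this function and applying $w\,\Theta^{-1}$, we obtain our main result.

\begin{theorem}
\label{th:SA}
Assume (H), $\mu<\mu_*$ and $\sigma>0$.
Then $\LFPadj$ is self-adjoint in the equivalent inner product \eqref{eq:Metric}, and $\LFP$ is similar to a self-adjoint operator.
The eigenvalues $0=\lambda_0>\lambda_1>\dots\to-\infty$ are real and algebraically simple.
The eigenfunctions $\phi_n$ form a Riesz basis: if $\|p\|<\infty$, then $p=\sum_n a_n\phi_n$ with unconditional convergence, and
\begin{equation}
\sum_n|a_n|^2=\int_\vmin^\vres\frac{|p|^2}{w}\,dv+\sum_k(1-\chi_k)\,|\langle u_k|p\rangle|^2\,.
\label{eq:Parseval}
\end{equation}
The right-hand side lies between $(1-\chi)\|p\|^2$ and $(1+\chi)\|p\|^2$.
\end{theorem}

In particular, the slow modes control the relaxation of an uncoupled population uniformly in time and in the order $N$ of the truncation:
\begin{equation}
\Big\|p(t)-\sum_{n=0}^Na_n(0)\,e^{\lambda_nt}\phi_n\Big\|\le\sqrt{\frac{1+\chi}{1-\chi}}\;e^{\lambda_{N+1}t}\,\|p(0)\|\,,\qquad t\ge0\,.
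\label{eq:Truncation}
\end{equation}
In a coupled network $\mu$ and $\sigma$ both change with the activity.
Since $\mu_*$ does not involve $\sigma$, the moving basis remains a basis and meets no exceptional point along any trajectory with $\mu(t)<\mu_*$.

\subsection{Onset of the complex eigenvalues}

The difference of the two sides of \EqRef{eq:CE} is entire in $s$, continuous in $\mu$, and not identically zero.
By Hurwitz's theorem, its roots are still real at $\mu=\mu_*$.

Now let $\mu>\bar\mu$, so that $\Omega>0$.
In terms of $\tilde\psi=\sqrt w\,\psi$, \EqRef{eq:CE} reads
\begin{displaymath}
E(\zeta)\equiv\tilde\psi(\vthr)-e^{\Omega}\,\tilde\psi(\vres)=0\,.
\end{displaymath}
We let $\im\zeta\to+\infty$, keeping $\re\zeta$ in a compact subset of $(0,\infty)$.
Suppose that $\tilde\psi(v_1)=1$ and that $\tilde\psi'(v_1)/\zeta$ stays bounded, for some $v_1$.
Variation of constants in \EqRef{eq:Liouville} then gives, on bounded intervals,
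\begin{equation}
\tilde\psi(v)=\cosh\zeta(v-v_1)+\frac{\tilde\psi'(v_1)}{\zeta}\sinh\zeta(v-v_1)+O(1/|\zeta|)\,.
\label{eq:Asym}
\end{equation}

If $\vmin$ is finite we take $v_1=\vmin$, where $\tilde\psi'=\beta$.
Then $E=E_0+o(1)$, with
\begin{displaymath}
E_0(\zeta)=\cosh\zeta(\vthr-\vmin)-e^{\Omega}\cosh\zeta(\vres-\vmin)\,.
\end{displaymath}
As $E_0(0)<0$ and $E_0(+\infty)=+\infty$, this function has a zero $\zeta_0>0$.
By Dirichlet's approximation theorem, there are $T_n\to\infty$ such that $T_n(\vthr-\vmin)$ and $T_n(\vres-\vmin)$ both tend to $0$ modulo $2\pi$.
Hence $E(\zeta+iT_n)\to E_0(\zeta)$ uniformly near $\zeta_0$.
Hurwitz's theorem provides zeros $\zeta_0+iT_n+o(1)$ of $E$, and the corresponding eigenvalues $\sigma^2\zeta^2/2$ are not real.

For the LIF neuron with $\vmin=-\infty$ we take $v_1=\mu$.
Here $\tilde\psi$ is proportional to the parabolic cylinder function $\mathcal D_{-s}(-\sqrt2\,(v-\mu)/\sigma)$.
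Its value and slope at the origin \cite{Olver2010}, together with the reflection formula, give
\begin{displaymath}
\sigma\tilde\psi'(\mu)=\frac{2\,\Gamma(\frac{1+s}2)}{\Gamma(\frac s2)}
=2\tan\Big(\frac{\pi s}{2}\Big)\frac{\Gamma(1-\frac s2)}{\Gamma(\frac12-\frac s2)}
=\sigma\zeta\,[1+o(1)]\,.
\end{displaymath}
The last step uses Stirling's formula and $\tan(\pi s/2)\to i$, which apply because $\re s\to-\infty$ and $\im s\to+\infty$.
By \EqRef{eq:Asym}, $e^{-\zeta(\vres-\mu)}E(\zeta)=e^{2h\zeta}-e^{\Omega}+o(1)$.
Thus $E$ has zeros $(\Omega+2\pi in)/(2h)+o(1)$ for all large $n$.
We have proved the following.

\begin{theorem}
\label{th:Complex}
Assume (H) and $\sigma>0$.
The spectrum of $\LFP$ is real for $\mu\le\mu_*$, and it contains infinitely many non-real eigenvalues for $\mu>\bar\mu$.
For the LIF neuron, with any $\vmin\in[-\infty,\vres]$, the spectrum is real if and only if
\begin{equation}
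\mu\le\frac{\vres+\vthr}{2}\,.
\label{eq:Midpoint}
\end{equation}
\end{theorem}

\subsection{Critical input for notable neuron models}

For the perfect integrator with a reflecting barrier, $F=0$ and $\mu_*=\bar\mu=0$.
This recovers the transition found in \cite{Mattia2002}, now for any position of the barrier.

For the LIF neuron the transition is not at $\mu=\vthr$, the customary border of the noise-dominated regime.
In the rescaled potential $x=(v-\mu)/\sigma$ of \cite{Vinci2021}, it occurs where threshold and reset are opposite, $x_\mathrm{t}+x_\mathrm{r}=0$.
Above it, for $\vmin=-\infty$, the eigenvalues just constructed satisfy
\begin{displaymath}
\re\lambda\sim-\frac{2\pi^2\sigma^2n^2}{(\vthr-\vres)^2}\,,\qquad
\im\lambda\sim2\pi n\,\frac{\mu-\vc}{\vthr-\vres}\qquad(n\to\infty)\,.
\end{displaymath}
To leading order they are those of a perfect integrator with drift $\mu-\vc$.

For the quadratic neuron, $F=v^2$, the two levels differ by $\bar\mu-\mu_*=(\vthr-\vres)^2/6$.
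For both the quadratic and the exponential neuron, $\bar\mu\to-\infty$ as the threshold is moved up along the spike.
At any fixed input these models therefore have complex eigenvalues once $\vthr$ is high enough.

\section{Folding the density to compare firing rates}
\label{sec:Order}

Real eigenvalues do not by themselves exclude overshoots, and they say little about large, rapidly varying inputs.
We now let $\mu(t)$ and $D(t)=\sigma^2(t)/2$ be piecewise continuous, with $D$ bounded away from zero on bounded time intervals.

By a solution we mean a classical one.
It is a continuous probability density $p$, whose derivative $\partial_vp$ is continuous on each side of $\vres$, up to the boundaries and to $t=0$.
Away from the boundaries and from $\vres$, it has the usual interior parabolic regularity for $t>0$.
Such solutions are built from a Green function and a Volterra equation for $\nu$; see for instance \cite{Carrillo2013}.
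The arguments below are applied in turn on each interval where $\mu$ and $D$ are continuous.

\subsection{Fokker-Planck equation in folded variables}

A spike moves a neuron from $\vc+h$ to $\vc-h$, so it does not change the distance $z=|V-\vc|$.
We exploit this by folding the potential axis at $\vc$.
Extend $p$ by zero above $\vthr$, and define
\begin{equation}
A(z,t)=\int_{\vc-z}^{\vc+z}p(v,t)\,dv\,,\qquad B(z,t)=p(\vc+z,t)\,,
\label{eq:AB}
\end{equation}
for $0\le z\le\vc-\vmin$.
The firing rate is $\nu=-D\,\partial_zB(h^-)$.

The conditions \eqref{eq:BC} say that $p(\vthr)=0$ and $p'(\vres^+)-p'(\vres^-)=p'(\vthr)$.
These are exactly the conditions for $\partial_zA$ and $\partial_z^2A$ to be continuous at $z=h$, so the reset leaves no singularity in $A$.
Moreover $\partial_tA=S_p(\vc-z)-S_p(\vc+z)$, where the second flux is absent for $z>h$.
Writing $F_\pm=F(\vc\pm z)$ and $b_\pm=F_\pm+\mu$, we get
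\begin{equation}
\begin{split}
\partial_tA&=D\,\partial_z^2A+b_-\,\partial_zA+\gamma B\,,\\
\partial_tB&=D\,\partial_z^2B-\partial_z(b_+B)\qquad(0<z<h)\,,
\end{split}
\label{eq:Folded}
\end{equation}
with $A(0)=0$, $B(h)=0$ and $B(0)=\partial_zA(0)/2$.
The coupling is $\gamma=-(b_++b_-)$ for $z\le h$, and we set it to zero for $z>h$.
By convexity its minimum on $[0,h]$ is attained at $z=h$, where it equals $2(\mu_*-\mu)$.
The coupling is thus nonnegative exactly when $\mu\le\mu_*$.

Systems of this form obey a maximum principle, proved in Appendix~\ref{sec:AppendixB}.

\begin{lemma}
\label{le:MP}
Let $h\le z_1\le\infty$ and $0\le t\le T$.
Let $X$ be bounded, with $X$ and $\partial_zX$ continuous for $0\le z\le z_1$, and let $Y$ be continuous for $0\le z\le h$.
Suppose that for $t>0$, in the classical sense,
\begin{displaymath}
\begin{split}
\partial_tX&\ge D\,\partial_z^2X+a_1\partial_zX+c_1X+\gamma Y\qquad(0\le z<z_1)\,,\\
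\partial_tY&\ge D\,\partial_z^2Y+a_2\partial_zY+c_2Y\qquad(0<z<h)\,,
\end{split}
\end{displaymath}
the term $\gamma Y$ being absent for $z>h$.
Assume $D\ge D_0>0$, $0\le\gamma\le K$, $|a_1|\le K(1+z)$ and $|a_2|,|c_1|,|c_2|\le K$.
Assume also $X(0,t)=0$, $Y(0,t)=\partial_zX(0,t)/2$, $Y(h,t)\ge0$, and $X(z_1,t)\ge0$ if $z_1$ is finite.
If $X,Y\ge0$ at $t=0$, then $X,Y\ge0$ up to time $T$.
\end{lemma}

This suggests ordering probability densities by
\begin{equation}
p_1\preceq p_2\quad\Longleftrightarrow\quad A_1\le A_2\ \text{ and }\ B_1\le B_2\,.
\label{eq:Order}
\end{equation}
Since $B_1(h)=B_2(h)=0$, at equal noise $p_1\preceq p_2$ implies $\nu_1\le\nu_2$.

\subsection{Densities skewed toward the reset}

The derivatives with respect to $\mu$ of the right-hand sides of \EqRef{eq:Folded} are
\begin{equation}
d=\partial_zA-2B=p(\vc-z)-p(\vc+z)\,,\qquad q=-\partial_zB\,.
\label{eq:dq}
\end{equation}
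We call a density \emph{skewed} if $d\ge0$ and $q\ge0$ on $[0,h]$.
For $z>h$ the inequality $d\ge0$ is automatic.

Skewness persists as long as $\mu(t)\le\mu_*$.
Indeed, for $z<h$ \EqRef{eq:FP} gives
\begin{displaymath}
\begin{split}
\partial_td&=D\,\partial_z^2d+b_-\partial_zd-F'_-d+\gamma q+(F'_+-F'_-)B\,,\\
\partial_tq&=D\,\partial_z^2q-b_+\partial_zq-2F'_+q+F''_+B\,,
\end{split}
\end{displaymath}
where $F'_\pm=F'(\vc\pm z)$ and $F''_+=F''(\vc+z)$.
The last term of each equation is nonnegative by convexity.
At the boundaries, $d(0)=0$, $q(0)=\partial_zd(0)/2$, $d(h)=p(\vres)\ge0$ and $q(h)=\nu/D\ge0$.
So Lemma~\ref{le:MP} applies to $(X,Y)=(d,q)$ with $z_1=h$.

Any density which vanishes above $\vc$ is skewed.
So is the stationary density for any $\mu\le\mu_*$, as we now check.
Let $\Phi$ be its firing rate, i.e., the current-to-rate gain function, and let $b=F+\mu$.
Between reset and threshold,
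\begin{displaymath}
Dp'=bp-\Phi\,,\qquad p(v)=\frac{\Phi}{D}\int_v^\vthr e^{-\int_v^ub/D}\,du\,.
\end{displaymath}
Take $v\ge\vc$.
If $b(v)\le0$, clearly $p'(v)\le0$.
If $b(v)>0$, then $b$ increases beyond $v$, because it is convex and $b(\vc)\le0$.
The integral then gives $p(v)\le\Phi/b(v)$, and again $p'(v)\le0$.
Hence $q\ge0$.
Finally, $D\,\partial_zd+b_-d=2\Phi+\gamma B\ge0$ and $d(0)=0$ imply $d\ge0$.

\subsection{Comparison of two inputs}

Let $p_1$ and $p_2$ be solutions with the same $D(t)$, and with inputs $\mu_1(t)\le\mu_2(t)\le\mu_*$.
The differences $X=A_2-A_1$ and $Y=B_2-B_1$ solve \EqRef{eq:Folded} with input $\mu_2$ and with the additional sources $(\mu_2-\mu_1)d_1$ and $(\mu_2-\mu_1)q_1$.
They also solve it with input $\mu_1$ and sources $(\mu_2-\mu_1)d_2$ and $(\mu_2-\mu_1)q_2$.
One pair of sources is nonnegative if either density is skewed, or if the inputs coincide.
Moreover $|X|\le1$, and $X=0$ at $z_1=\vc-\vmin$ when this is finite, because both densities have unit mass.
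Lemma~\ref{le:MP} therefore applies.

If instead $\mu>\mu_*$, then $\gamma(z_0)<0$ for some $z_0\in(0,h)$.
Let $p_1$ be stationary.
Obtain $p_2(0)$ by adding to it a small smooth bump centered at $\vc+z_0$, and subtracting the mirror image of the bump about $\vc$.
Initially $X=0$ and $Y\ge0$, but $\partial_tX(z_0,0)=\gamma(z_0)Y(z_0,0)<0$, and the order is lost at once.
In summary:

\begin{theorem}
\label{th:Comparison}
Assume (H).
Let $p_1$ and $p_2$ be solutions with the same $\sigma(t)$, with $\mu_1(t)\le\mu_2(t)\le\mu_*$, and with $p_1(0)\preceq p_2(0)$.
Suppose that $\mu_1=\mu_2$, or that one initial density is skewed, as is every stationary density with input at most $\mu_*$.
Then
\begin{equation}
p_1(t)\preceq p_2(t)\quad\text{and}\quad\nu_1(t)\le\nu_2(t)\qquad\text{for all }t\ge0\,.
\label{eq:Comparison}
\end{equation}
For a constant input $\mu>\mu_*$ and constant $\sigma$, the dynamics does not preserve the order $\preceq$.
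\end{theorem}

\subsection{The gain function out of equilibrium}

Fix $\sigma$, and let the population be stationary for $t\le0$.
If $\mu(t)\le\mu_*$ is nondecreasing on the whole time axis, it dominates its own delayed copy.
Theorem~\ref{th:Comparison} then gives $\nu(t-\delta)\le\nu(t)$ for every $\delta>0$.
Nonincreasing inputs are treated in the same way.

In particular, the response to a step toward a level $m\le\mu_*$ is monotone.
Its time average tends to $\Phi(m)$ by the elementary renewal theorem, so it converges to $\Phi(m)$ without crossing it.
Comparing a general input with two such steps, we obtain the following.

\begin{corollary}
\label{co:Gain}
Assume (H) and constant $\sigma$.
Let the population be stationary for $t\le0$, and let $\mu^-\le\mu(t)\le\mu^+\le\mu_*$ at all times, including $t\le0$.
Then
\begin{equation}
\Phi(\mu^-)\le\nu(t)\le\Phi(\mu^+)\qquad\text{for all }t\,.
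\label{eq:GainBound}
\end{equation}
If $\mu(t)$ is monotone, so is $\nu(t)$.
\end{corollary}

Neither the amplitude nor the speed of the input is restricted otherwise.
To first order in the amplitude, around a mean input below $\mu_*$, the Corollary says that the impulse response is nonnegative.
The transfer function then satisfies $|H_\mu(\omega)|\le H_\mu(0)=\partial_\mu\Phi$.

The Corollary also applies to networks.
Consider finitely many populations satisfying (H), with constant noise levels, critical inputs $\mu_{*i}$, and
\begin{displaymath}
\mu_i(t)=I_i(t)+\sum_jW_{ij}\,\nu_j(t-\delta_{ij})\,,\qquad\delta_{ij}>0\,.
\end{displaymath}
Let the network be in a stationary state for $t\le0$.
The rates up to time $t$ determine the inputs up to time $t+\min\delta_{ij}$, so we can apply Corollary~\ref{co:Gain} by induction over steps of this length.
This gives two statements, valid for all delays.

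First, suppose that all $W_{ij}\ge0$ and all $I_i(t)$ are nondecreasing.
Then all rates are nondecreasing for as long as every $\mu_i(t)\le\mu_{*i}$.

Second, let the $W_{ij}$ have arbitrary signs.
Take a box $\prod_i[\mu_i^-,\mu_i^+]$, with $\mu_i^+\le\mu_{*i}$, which contains the initial inputs.
Suppose that for every $t$ the static map $m_i\mapsto I_i(t)+\sum_jW_{ij}\Phi_j(m_j)$ sends the box into itself.
Then the inputs of the spiking network never leave the box.

\section{Conclusion}

For non-refractory convex IF neurons, a single inequality has two separate consequences.
When the drifts at reset and threshold have a negative sum, the spectral expansion is an orthogonal expansion in a modified inner product, and the population dynamics preserves an order.
For the LIF neuron the real spectrum and the order are both lost at the same point, $\mu=(\vres+\vthr)/2$.
This proves the numerical observation reported in \cite{Falorsi2026}, for every noise level and every position of the barrier.
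It also explains how an exceptional point can be found there as close to the midpoint as $10.06$~mV, with $\vres=0$ and $\vthr=20$~mV: non-real eigenvalues exist immediately above $10$~mV, and none below.

Real spectra without detailed balance were known for driftless Brownian motion which jumps from the ends of an interval to its interior \cite{Leung2008}.
For that model, with a fixed jump target, Kolb and Krej\v{c}i\v{r}\'{\i}k \cite{Kolb2016} studied the basis properties and constructed a metric operator, a notion from quasi-Hermitian quantum mechanics \cite{Scholtz1992}.
Their analysis relies on explicit trigonometric eigenfunctions.
Here explicit formulas are replaced by the flux inequality \eqref{eq:Flux}.
When the drift is nowhere positive, that inequality follows from the classical Sonin-P\'olya argument \cite{Szego1975}.
The new case is a drift which changes sign, and it is the one needed to reach the LIF transition.

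Reflections have been used to couple Brownian motions with jump boundaries \cite{Kolb2011}, and the persistence of skewness is in the spirit of the moving plane method \cite{Gidas1979}.
The passage from an order-preserving response to bounds by a static gain follows the theory of monotone control systems \cite{Angeli2003}.
For IF populations, a comparison principle expressing the positivity of the equation with reset is used in \cite{Relaxed2026}, and global relaxation under instantaneous inhibition is proved in \cite{Contraction2026}.
Theorem~\ref{th:Comparison} addresses a different question, the pointwise ordering of the rates evoked by two prescribed inputs.
On numerical grounds, C\'aceres, Ca\~nizo and Ramos-Lora \cite{Caceres2024} expected the linear response kernel of the LIF neuron to have a fixed sign.
Corollary~\ref{co:Gain} confirms this for inputs below the midpoint.

Our results have some limits.
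For a drift which is not affine on $[\vres,\vthr]$, we have not decided whether the spectrum is real in the window $\mu_*<\mu\le\bar\mu$.
The order $\preceq$ fails above $\mu_*$, but we do not claim that the ordering of the rates alone fails immediately there.
Theorems~\ref{th:SA} and \ref{th:Complex} apply at each instant to networks whose input variance depends on the rate, whereas Theorem~\ref{th:Comparison} requires the same variance in the two populations compared.
Finally, both constructions use the instantaneous reset, and they do not cover a refractory period.

\appendix

\section{Derivation of \EqRef{eq:Flux}}
\label{sec:AppendixA}

Fix a mode $u_k$, and set $\omega=\sqrt{-2s_k}/\sigma>0$, $P=wu_k$ and $J=wu_k'$.
Then
\begin{displaymath}
\partial_vP=J+2\beta P\,,\qquad\partial_vJ=-\omega^2P\,.
\end{displaymath}
The function $P$ has finitely many zeros, which include $\vres$ and $\vthr$, and $J\neq0$ at each of them.
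We know that $\beta$ is convex and that $\beta(\vres)+\beta(\vthr)<0$.
We must show that $|J(\vthr)|<|J(\vres)|$.

If $\beta\le0$ on the whole interval, then $\partial_v(J^2+\omega^2P^2)=4\omega^2\beta P^2$ is nonpositive and not identically zero, and we are done.

Otherwise $\beta$ is positive at one end and negative at the other, with a single zero $v_0$.
Let $\epsilon=1$ if the negative side ends at $\vthr$, and $\epsilon=-1$ if it ends at $\vres$.
Describe the two sides by
\begin{displaymath}
f(x)=-\beta(v_0+\epsilon x)\quad(0\le x\le\ell_-)\,,\qquad
g(\tau)=\beta(v_0-\epsilon\tau)\quad(0\le\tau\le\ell_+)\,.
\end{displaymath}
A dot denotes the derivative with respect to $x$ or $\tau$.
On the negative side,
\begin{equation}
\epsilon\dot P=J-2fP\,,\qquad\epsilon\dot J=-\omega^2P\,.
\label{eq:PJ}
\end{equation}
On the positive side the pair $(-P,J)$ solves the same system, with $g$ in place of $f$.
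Let $J_\pm$ be the value of $|J|$ at the far end of the positive and of the negative side.
In both orientations our goal is
\begin{equation}
\epsilon J_-<\epsilon J_+\,.
\label{eq:Goal}
\end{equation}

The function $f$ is concave and $g$ is convex.
Both vanish at the origin, and $f(\ell_-)>g(\ell_+)\equiv f_1>0$.
Hence $\dot f(0)>0$ and $\dot f\le\dot f(0)=\dot g(0)\le\dot g$.
Let $x_1<\ell_-$ be the first point where $f=f_1$.
By concavity, $f$ increases on $[0,x_1]$ and $f\ge f_1$ on $[x_1,\ell_-]$.
The relation $g(\tau(x))=f(x)$ defines a map of $[0,x_1]$ onto $[0,\ell_+]$, with
\begin{equation}
0<\dot\tau\le1\,.
\label{eq:Tau}
\end{equation}
In words, the negative side runs through the same drift magnitudes as the positive side, more slowly, and then has a stretch left over.

\emph{Step 1: an auxiliary solution on the positive side.}
Let
\begin{displaymath}
\epsilon\dot y=y_1\,,\qquad\epsilon\dot y_1=2gy_1-\omega^2y\,,\qquad y(0)=1\,,\quad y_1(0)=i\omega\,.
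\end{displaymath}
By \EqRef{eq:PJ}, $Jy+Py_1$ is constant on the positive side, so
\begin{equation}
J_+\,|y(\ell_+)|=|J(v_0)+i\omega P(v_0)|\,.
\label{eq:Wronskian}
\end{equation}
The function $M=\im(\bar yy_1)$ satisfies $\dot M=2\epsilon gM$ and $M(0)=\omega$.
Hence $y\neq0$, and $r=y_1/y$ has a positive imaginary part.

Put $G=|y_1-i\omega y|^2-2g\re(\bar yy_1)$.
Differentiation gives $\dot G=2\epsilon gG-2\dot g\re(\bar yy_1)$, and therefore
\begin{displaymath}
\frac{d}{d\tau}\,\frac{G}{gM}=-\frac{\dot g\,|y_1-i\omega y|^2}{g^2M}\le0\,.
\end{displaymath}
Near the origin $G=O(\tau^2)$ and $g\sim\dot g(0)\tau$, so $G/(gM)\to0$.
It follows that $G\le0$, which confines $r$ to a disc:
\begin{equation}
|r-g-i\omega|\le g\,.
\label{eq:Disc}
\end{equation}

\emph{Step 2: a forbidden sector on the negative side.}
We claim that if $f\ge f_0>0$ on $[x,\ell_-]$, then
\begin{equation}
J^2-2f_0JP+\omega^2P^2>0\quad\text{at }x\,.
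\label{eq:Sector}
\end{equation}
Suppose not.
Then $P(x)\neq0$, and $\xi_0=J(x)/P(x)$ satisfies $\xi_0^2-2f_0\xi_0+\omega^2\le0$.
Thus $\xi_0>0$, and $\xi_0^2-2f\xi_0+\omega^2\le0$ on all of $[x,\ell_-]$.
The ratio $\xi=J/P$ obeys $\epsilon\dot\xi=-(\xi^2-2f\xi+\omega^2)$.
Comparison with the constant $\xi_0$ gives $\epsilon\xi\ge\epsilon\xi_0$ up to the next zero of $P$, which exists because $P(\ell_-)=0$.
But $\epsilon\xi=\dot P/P+2\epsilon f$ tends to $-\infty$ on approaching that zero, a contradiction.

\emph{Step 3: matching equal drift magnitudes.}
For $0\le x\le x_1$ let $T(x)=J(x)\,y(\tau(x))-P(x)\,y_1(\tau(x))$.
Since $g(\tau(x))=f(x)$,
\begin{displaymath}
\epsilon\dot T=-(1-\dot\tau)\big[(J-2fP)y_1+\omega^2Py\big]\,.
\end{displaymath}
Writing $r(\tau(x))=\alpha+i\eta$, we obtain
\begin{equation}
\begin{split}
\epsilon\frac{d|T|^2}{dx}&=-2(1-\dot\tau)\,|y|^2\,Q\,,\\
Q&=\alpha J^2-(|r|^2+2f\alpha-\omega^2)JP+(2f|r|^2-\omega^2\alpha)P^2\,.
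\end{split}
\label{eq:Q}
\end{equation}
We show that $Q\ge0$ for $0<x\le x_1$.
By \EqRef{eq:Disc}, $\alpha\ge0$ and
\begin{displaymath}
N\equiv|r|^2-2f\alpha+\omega^2\le2\omega\eta\,.
\end{displaymath}
If $\alpha=0$, then $r=i\omega$ and $Q=2f\omega^2P^2\ge0$.
If $P=0$, then $Q=\alpha J^2\ge0$.
In the remaining cases $Q/P^2$ is a convex parabola in $\xi=J/P$, with discriminant $N^2-4\omega^2\eta^2$.
It is nonnegative if $N\ge-2\omega\eta$.

Suppose then that $N<-2\omega\eta$.
This implies $\alpha^2\le|r|^2<2f\alpha-\omega^2$.
So $\alpha$ lies between the two positive roots $\xi_-<\xi_+$ of $\xi^2-2f\xi+\omega^2$.
At these roots the parabola takes the values $(2f-\xi_\pm)|\xi_\pm-r|^2>0$.
Its vertex $\xi_\mathrm{v}=f+(|r|^2-\omega^2)/(2\alpha)$ lies between them, since
\begin{displaymath}
\xi_-<f+\frac12\Big(\alpha-\frac{\omega^2}{\alpha}\Big)\le\xi_\mathrm{v}<2f-\frac{\omega^2}{\alpha}<\xi_+\,.
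\end{displaymath}
The parabola is thus positive outside $[\xi_-,\xi_+]$.
By \EqRef{eq:Sector} with $f_0=f(x)$, the actual value of $J/P$ is outside this interval.
Hence $Q\ge0$ in all cases.

By Eqs.~\eqref{eq:Tau} and \eqref{eq:Q}, $\epsilon|T(x_1)|\le\epsilon|T(0)|$.
By \EqRef{eq:Wronskian}, $|T(0)|=J_+|y(\ell_+)|$.
Dividing by $|y(\ell_+)|$ gives
\begin{equation}
\epsilon\,\big|J(x_1)-r(\ell_+)P(x_1)\big|\le\epsilon J_+\,.
\label{eq:Matched}
\end{equation}

\emph{Step 4: the remaining stretch.}
On $[x_1,\ell_-]$ define
\begin{displaymath}
Z=J-f_1P\,,\qquad R=\sqrt{Z^2+\omega^2P^2}\,,\qquad \mathcal V=R-\epsilon f_1|P|\,.
\end{displaymath}
Equation \eqref{eq:Sector} with $f_0=f_1$ says that $R>f_1|P|$, so $\mathcal V>0$.
Note that $R=|J-(f_1+i\omega)P|$.
The triangle inequality and Eqs.~\eqref{eq:Disc} and \eqref{eq:Matched} then give $\epsilon\mathcal V(x_1)\le\epsilon J_+$.
Moreover $\mathcal V(\ell_-)=J_-$.

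The zeros of $P$ cut $[x_1,\ell_-]$ into finitely many intervals $[x',x'']$, each with $P(x'')=0$.
To obtain \EqRef{eq:Goal} it suffices to prove $\epsilon\mathcal V(x'')<\epsilon\mathcal V(x')$ on each of them.
Changing the sign of $(P,J)$ if necessary, let $P>0$ inside the interval.
From \EqRef{eq:PJ} and $\omega^2P^2=(R+Z)(R-Z)$ we find
\begin{equation}
\epsilon R\,\dot{\mathcal V}=-(R+\epsilon Z)\big[f_1\mathcal V+2(f-f_1)(\mathcal V-\epsilon Z)\big]\,.
\label{eq:VDot}
\end{equation}
Here $R>|Z|$ and $f\ge f_1$.
For $\epsilon=-1$ we have $\mathcal V+Z>0$, so the right-hand side is negative, as required.

For $\epsilon=1$ we have $\mathcal V-Z=R-J$, so $\mathcal V$ decreases strictly wherever $J<R$.
This holds near $x''$, because $J(x'')<0$.
If it holds on all of $(x',x'')$, we are done.
Otherwise let $x_2\in(x',x'')$ be the last point where $J=R$.
There $2f_1J=(f_1^2+\omega^2)P$, so
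\begin{displaymath}
\mathcal V(x_2)=\kappa J(x_2)\,,\qquad\kappa=\frac{\omega^2-f_1^2}{\omega^2+f_1^2}\,.
\end{displaymath}
Since $\mathcal V(x_2)$ and $J(x_2)$ are positive, so is $\kappa$.
The Cauchy-Schwarz inequality gives $R\ge\kappa Z+\sqrt{1-\kappa^2}\,\omega P$, which is the same as $\mathcal V\ge\kappa J$ on $[x',x'']$.
Finally, $J$ decreases on this interval because $P>0$.
Therefore
\begin{displaymath}
\mathcal V(x'')<\mathcal V(x_2)=\kappa J(x_2)\le\kappa J(x')\le\mathcal V(x')\,.
\end{displaymath}
This proves \EqRef{eq:Goal}, and with it Lemma~\ref{le:Flux}.

\section{Derivation of the maximum principle}
\label{sec:AppendixB}

To prove Lemma~\ref{le:MP}, fix $k>\max(1,8eK/D_0)$ and let
\begin{displaymath}
\theta(z)=z+\frac{1-e^{-kz}}{k}\,,
\end{displaymath}
so that $z\le\theta\le2z$, $1<\theta'\le2$ and $\theta''=-ke^{-kz}$.
The expression $D\theta''+a_1\theta'+c_1\theta+2\gamma$ is at most $-D_0k/e+8K<0$ for $z\le1/k$.
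For $z\ge1/k$ it is at most $[4K(1+k)+K]\,\theta$.
Choose $\Lambda>4K(1+k)+K$, and for $\delta>0$ set
\begin{displaymath}
X_\delta=X+\delta e^{\Lambda t}\theta(z)\,,\qquad Y_\delta=Y+2\delta e^{\Lambda t}\,.
\end{displaymath}
This pair satisfies both differential inequalities strictly.
At the boundaries $X_\delta(0)=0$, $Y_\delta(0)>\partial_zX_\delta(0)/2$, $Y_\delta(h)>0$, and $X_\delta(z_1)>0$ if $z_1$ is finite.

Extend $X_\delta/z$ continuously to $z=0$ by the value $\partial_zX_\delta(0)$.
Both $X_\delta/z$ and $Y_\delta$ are at least $\delta$ at $t=0$.
If $z_1=\infty$, then $X_\delta/z\ge\delta/2$ for large $z$, uniformly in time, because $X$ is bounded.
So if either function ever vanishes, there is a first time $t_0>0$ at which this happens, and both are nonnegative up to $t_0$.

Suppose that $X_\delta/z$ vanishes at $(z_0,t_0)$.
Then $z_0<z_1$.
Whether $z_0$ is positive or zero, at that point
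\begin{displaymath}
X_\delta=\partial_zX_\delta=0\,,\qquad\partial_z^2X_\delta\ge0\,,\qquad\partial_tX_\delta\le0\,.
\end{displaymath}
Since $\gamma Y_\delta\ge0$, this contradicts the strict inequality for $X_\delta$.

Suppose instead that $Y_\delta$ vanishes at $(z_0,t_0)$.
The boundary inequalities exclude $z_0=h$, and they exclude $z_0=0$ because $\partial_zX_\delta(0,t_0)\ge0$.
At an interior zero we have $\partial_zY_\delta=0$, $\partial_z^2Y_\delta\ge0$ and $\partial_tY_\delta\le0$, which contradicts the strict inequality for $Y_\delta$.

Hence $X_\delta$ and $Y_\delta$ are nonnegative up to time $T$, and the Lemma follows as $\delta\to0$.

\begin{thebibliography}{99}

\bibitem{Abbott1993} L.~F. Abbott and C.~van Vreeswijk, Phys. Rev. E \textbf{48}, 1483 (1993).

\bibitem{Brunel1999} N.~Brunel and V.~Hakim, Neural Comput. \textbf{11}, 1621 (1999).

\bibitem{Knight2000} B.~W. Knight, Neural Comput. \textbf{12}, 473 (2000).

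\bibitem{Mattia2002} M.~Mattia and P.~Del Giudice, Phys. Rev. E \textbf{66}, 051917 (2002).

\bibitem{Schaffer2013} E.~S. Schaffer, S.~Ostojic, and L.~F. Abbott, PLoS Comput. Biol. \textbf{9}, e1003301 (2013).

\bibitem{Augustin2017} M.~Augustin, J.~Ladenbauer, F.~Baumann, and K.~Obermayer, PLoS Comput. Biol. \textbf{13}, e1005545 (2017).

\bibitem{Vinci2021} G.~V. Vinci and M.~Mattia, \emph{A `Rosetta stone' for the population dynamics of spiking neuron networks}, arXiv:2111.03621 (2021).

\bibitem{Falorsi2026} L.~Falorsi, G.~V. Vinci, and M.~Mattia, \emph{Spectral theory for population density dynamics of spiking neurons with refractoriness}, arXiv:2607.20699 (2026), Secs.~1.1, 3.2 and 3.3, and references therein.

\bibitem{Olver2010} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert, and C.~W. Clark, eds., \emph{NIST Handbook of Mathematical Functions} (Cambridge University Press, 2010), Sec.~12.2.

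\bibitem{Carrillo2013} J.~A. Carrillo, M.~d.~M. Gonz\'alez, M.~P. Gualdani, and M.~E. Schonbek, Commun. Partial Differ. Equ. \textbf{38}, 385 (2013).

\bibitem{Leung2008} Y.~J. Leung, W.~V. Li, and Rakesh, Proc. Am. Math. Soc. \textbf{136}, 4427 (2008).

\bibitem{Kolb2016} M.~Kolb and D.~Krej\v{c}i\v{r}\'{\i}k, Math. Z. \textbf{284}, 877 (2016), arXiv:1507.08487.

\bibitem{Scholtz1992} F.~G. Scholtz, H.~B. Geyer, and F.~J.~W. Hahne, Ann. Phys. \textbf{213}, 74 (1992).

\bibitem{Szego1975} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. (American Mathematical Society, 1975), Sec.~7.31.

\bibitem{Kolb2011} M.~Kolb and A.~W\"ubker, Electron. J. Probab. \textbf{16}, 1214 (2011).

\bibitem{Gidas1979} B.~Gidas, W.-M. Ni, and L.~Nirenberg, Commun. Math. Phys. \textbf{68}, 209 (1979).

\bibitem{Angeli2003} D.~Angeli and E.~D. Sontag, IEEE Trans. Autom. Control \textbf{48}, 1684 (2003).

\bibitem{Relaxed2026} \emph{Convergence to equilibrium in the nonlinear noisy leaky integrate-and-fire model: relaxed flux integrals}, arXiv:2612.25111 (2026).

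\bibitem{Contraction2026} \emph{Global contraction and relaxation in inhibitory noisy integrate-and-fire networks}, arXiv:2612.15302 (2026).

\bibitem{Caceres2024} M.~J. C\'aceres, J.~A. Ca\~nizo, and A.~Ramos-Lora, \emph{On the asymptotic behavior of the NNLIF neuron model for general connectivity strength}, arXiv:2401.13534 (2024).

\end{thebibliography}

\end{document}
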